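# Optimal Learning of Discrete Distributions from Faulty Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $\beta$ of the size-$n$ batches in a data set is adversarial, the underlying distribution cannot be learned to $L_1$ distance below order $\beta/\sqrt n$. Many corrupted sources, however, are merely *faulty*: each samples independently from its own wrong distribution.

We determine the minimax error with faulty batches, up to a constant factor, for every alphabet size, batch size and number of batches and every $\beta\le0.4$, and attain it in polynomial time. The error falls below the adversarial limit and levels off at order $\beta/n$.

## 1 Introduction

### 1.1 Motivation

A distribution over $k$ symbols can be learned from $m$ batches of $n$ samples to $L_1$ distance of order $\sqrt{k/(mn)}$. Qiao and Valiant [QV17] showed that if an adversary writes a fraction $\beta$ of the batches, an error of order $\beta/\sqrt n$ remains however large $m$ is. Jain and Orlitsky [JO19] came within a factor $\sqrt{\log(1/\beta)}$ of this limit in polynomial time, with an optimal number of batches.

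Two of their motivating examples are defective sensors and misattributed texts. A miscalibrated sensor still takes random measurements, and a misattributed text still follows some author's word frequencies. Their experiments likewise draw the bad batches from a second distribution. Does the $\beta/\sqrt n$ limit apply to such data?

A binary example suggests that it does not. From $n$ tosses of a coin, every polynomial of degree $n$ in its bias can be estimated without bias. A Chebyshev polynomial stays in $[-1,1]$, so the faulty coins shift its average by $O(\beta)$. Yet its slope is of order $n$. Its average should therefore locate the common bias of the good coins to about $\beta/n$.

The example is expensive. The variance of that estimate is exponential in $n$, and a large alphabet has $2^k$ subsets to treat as coins. This paper finds how many batches each accuracy really requires, and gives an efficient estimator that needs no more.

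### 1.2 Problem Formulation

Let $\Delta_k$ be the set of distributions over $[k]$, where $k\ge2$. There are $m$ independent batches, and batch $b$ holds $n$ i.i.d. samples from an unknown $p_b\in\Delta_k$. The *good* batches $b\in B_G$ have $p_b=p$, the target distribution. The remaining *faulty* batches $B_F$ number at most $\beta m$.

The faulty distributions are arbitrary. They may all differ and may depend on $p$ and on the estimator, but they are fixed before the samples are drawn. The estimator knows $\beta$ and seeks $p^*$ with small $\|p^*-p\|_1$.

### 1.3 Result Summary

Define
$$
R=\min\left\{1,\ \sqrt{\frac{k}{mn}}+\sqrt{\frac\beta n}\Big(\frac km\Big)^{1/4}+\frac{\beta}{\sqrt{n\ln(e+\beta^2m)}}+\frac\beta n\right\}.
$$

**Theorem 1.** *For all $k,n,m$ and $0<\beta\le0.4$, an estimator running in time polynomial in $k,n,m$ achieves $\|p^*-p\|_1=O(R)$ with probability at least $0.9$. Every estimator has error $\Omega(R)$ with probability at least $1/4$ on some instance.*

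The error passes through up to four phases. Until $m\approx k/\beta^2$, faulty batches cost only a constant factor. With an adversary, progress ends there. With faulty batches the error continues to fall, first as $m^{-1/4}$, then logarithmically, and finally stops at $\beta/n$. When $n\le\ln k$, just $O(kn^2/\beta^2)$ batches reach this floor.

We also find the leading constant of the floor. Call $p$ and $p'$ *confusable* if some probability measures $\lambda,\lambda'$ on $\Delta_k$ satisfy
$$
(1-\beta)p^{\otimes n}+\beta\!\int\! q^{\otimes n}d\lambda(q)=(1-\beta)p'^{\otimes n}+\beta\!\int\! q^{\otimes n}d\lambda'(q).
$$

**Theorem 2.** *Let $n\ge2$, $0<\beta<1/2$ and $\vartheta=\arcsin\frac{\beta}{1-\beta}$. For every $k$, the largest $L_1$ distance between confusable distributions lies between $2\sin(\vartheta/n)$ and $2\vartheta/(n-\pi/2)$.*

### 1.4 Comparison to Recent Results and Techniques

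For large alphabets, the best guarantees we know for faulty batches are those proved for adversarial ones. These are $O(\beta/\sqrt n)$ in exponential time [QV17] and $O(\beta\sqrt{\log(1/\beta)/n})$ in polynomial time [JO19, CLM20, KMM+26].

For $k=2$, the distribution of the biases of a population of coins can be learned to Wasserstein distance $O(1/n+1/\sqrt{n\log m})$ over a wide range of parameters [LRSS15, TKV17, VKVK19]. Taking its median gives the last two terms of our upper bound for binary alphabets and constant $\beta$. It does not give the factor $\beta$ or the dependence on $k$.

The Gaussian counterpart of our model is mean-shift contamination. Kotekal and Gao [KG24] found its one-dimensional rate, which has the form of our third term. Diakonikolas, Iakovidis, Kane and Pittas [DIKP25] achieved Euclidean error $\epsilon$ in dimension $d$ efficiently from $\tilde O(d/\epsilon^{2+o(1)}+2^{O(1/\epsilon^2)})$ samples. Other known noise laws are treated in [DIKL26].

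We borrow from [DIKP25] the plan of reducing dimension through a reweighted second-moment matrix before deconvolving. Three things differ here. Each faulty batch has its own unknown noise law, the target is not identifiable, and orthogonal projections can enlarge $L_1$ errors.

### 1.5 Other Related Work

Searching for excess variance with Grothendieck's inequality comes from [JO19], and working directly with the semidefinite relaxation from [CLM20]. Filtering was cast as regret minimization in [HLZ20, ZJS20]. We use the log-determinant regularizer, as in [Chr14], and a kernel version of the collision test of [GR00]. Our projection combines a change of density, in the spirit of [Lew78], with a description-length argument [DFH+15]. The lower bounds use moment matching, as in [WY16].

### 1.6 Preliminaries

We write $a\lesssim b$ for $a=O(b)$ with an absolute constant. A *sign vector* is an element of $\{\pm1\}^k$. Let
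$$\mathcal E=\{A\succeq0:\ A_{ii}\le1\text{ for all }i\},\qquad \|z\|_A^2=z^\top Az .$$
Each $A\in\mathcal E$ is the Gram matrix of vectors $u_1,\dots,u_k$ in the unit ball.

Let $\|M\|_\square=\max f^\top Mg$ over sign vectors $f,g$. When $M\succeq0$, one may take $f=g$. Grothendieck's inequality gives
$$|\langle A,M\rangle|\le2\|M\|_\square\qquad(A\in\mathcal E).\tag{1}$$

The average $\bar u$ of $n$ i.i.d. vectors in the unit ball satisfies
$$\mathbb E\|\bar u-\mathbb E\bar u\|^2\le\frac1n,\qquad \Pr\Big[\|\bar u-\mathbb E\bar u\|>\frac{1+t}{\sqrt n}\Big]\le e^{-t^2/2},\tag{2}$$
the latter by McDiarmid's inequality. This applies to $\|\mu-q\|_A$ when $\mu$ is the empirical distribution of $n$ samples from $q$.

For distributions $q$ and $\rho>0$, put
$$|z|_\rho^2=\sum_i\frac{z_i^2}{\rho_i},\qquad |M|_\rho^2=\sum_{i,j}\frac{M_{ij}^2}{\rho_i\rho_j},\qquad F_q(A)^2=\sum_{i,j}q_iq_jA_{ij}^2 .$$
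Then $\|z\|_1\le|z|_\rho$ and $|\langle A,M\rangle|\le F_\rho(A)|M|_\rho$. For $A\in\mathcal E$, we have $F_q(A)=\|\sum_iq_iu_iu_i^\top\|_F$. This is at most $1$, and is $1$-Lipschitz in $q$ for the $L_1$ distance.

As usual, we treat eigenvalue problems and convex programs of polynomial size as exactly solvable in polynomial time. Constants are not optimized.

### 1.7 Organization of the Paper

Section 2 develops the estimator. Section 3 proves the lower bound and Theorem 2. The appendices prove the statements of Section 2.

## 2 Algorithm and its Analysis

The upper bound follows by choosing the integer $L\ge1$ in the next theorem.

**Theorem 3.** *There is a constant $C_0$ such that if $\beta\le0.4$,*
$$n\ge C_0L\qquad\text{and}\qquad\beta^2m\ge C_0\big(kL^2+e^{C_0L}\big),$$
*then Algorithm 2 runs in polynomial time and, with probability at least $0.9$, satisfies $\|p^*-p\|_1\lesssim\beta/\sqrt{nL}$.*

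Cut each batch into 20 equal *segments*. In this section and Appendices A–D, $n$ denotes the segment length, which affects only constants. Each $\mu$ or $\mu'$ is the empirical distribution of a segment not used before. Set
$$\sigma=1/\sqrt{nL},\qquad \tau=\beta\sigma^2 .$$
Hidden constants never depend on $C_0$, which is chosen last. Each lemma assumes that the earlier steps succeeded.

The goal is to weight the batches so that the hidden vectors $p_b-p$ have second moment $O(\tau)$ along every sign vector. Only a fraction $\beta$ of these vectors are nonzero. By Cauchy–Schwarz, their weighted mean then has $L_1$ norm $O(\sqrt{\beta\tau})=O(\beta\sigma)$.

The weights must resolve distances $\sigma$, below the sampling noise $1/\sqrt n$. In general this inflates variances by $e^{O(L)}$, and we cannot afford to multiply that factor by $k$. We therefore first handle all but $O(L^2)$ dimensions with simple accept-or-reject tests.

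### 2.1 Screening the Batches

We begin with a rough center $c$.

**Lemma 4.** *There is a constant $\gamma\in(0,1)$ for which one can find, with probability $0.99$, distributions $\rho>0$ and $c$ such that $\|p-c\|_1\lesssim1/\sqrt n$ and every $A$ in*
$$\mathcal K=\{A\in\mathcal E:\ F_\rho(A)\le\gamma/L\}$$
*satisfies $\|p-c\|_A^2\le10^{-3}\tau$ and $F_p(A)\le0.01/L$.*

Matrices in $\mathcal K$ spread their weight over many directions, so the sampling noise of a good batch averages out. Given $A\in\mathcal K$, we test batch $b$ as follows.

- **T1.** $\|\mu-c\|_A^2\le100/n$.
- **T2.** $\sum_{s,t\le L}A(X_s,X'_t)^2\le1$, where $X_1,\dots,X_L,X'_1,\dots,X'_L$ are fresh samples.
- **T3.** $(\mu-c)^\top A(\mu'-c)\le\sigma^2$.
- **T4.** The vectors $x_b=\mu-c$ and $y_b=\mu'-c$ satisfy $\|x_b\|_A^2,\|y_b\|_A^2\le100L/(\beta n)$.

Test T3 measures the distance from the center. A faulty source could pass it by being noisy, but would then tend to fail T2.

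**Lemma 5.** *If a batch drawn from $q$ passes T1–T3 with probability $\alpha$, then*
$$\alpha\|q-c\|_A^2\lesssim\sigma^2,\qquad \alpha\big(1+n\|q-c\|_A^2\big)^2\lesssim1.$$
*A good batch passes all four tests with probability at least $0.98$.*

Each batch is tested against one matrix, chosen where the batches accepted so far show excess variance.

**Algorithm 1 (Batch Screening).**

1. Set $B'=\emptyset$, $Y=0$ and $\eta=\gamma\beta n/(200L)$.
2. For $b=1,\dots,m$:
   - Let $A_b$ maximize $\langle A,Y\rangle+\ln\det A$ over $\mathcal K$.
   - If $b$ passes T1–T4 for $A_b$, add $b$ to $B'$ and add $\frac\eta2(x_by_b^\top+y_bx_b^\top)$ to $Y$.
3. Return $B'$.

**Lemma 6.** *With probability $0.99$, $B'$ contains at least $0.57m$ good batches, and*
$$M=\frac1m\sum_{b\in B'}(p_b-c)(p_b-c)^\top\quad\text{satisfies}\quad\max_{A\in\mathcal K}\langle A,M\rangle\lesssim\tau .$$

### 2.2 Reducing the Dimension

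By duality, Lemma 6 bounds $M$ by a small diagonal matrix plus a matrix of rank $O(L^2)$. We need a projection that removes the second part without magnifying the first. To avoid overfitting, we select it from a short list.

**Lemma 7.** *Let $V\subseteq\mathbb R^k$ have dimension $r$, and let $K=4(r+1)$. There is a list of $e^{\mathrm{poly}(r)}$ projections onto $V$ with the following property. Given any $w\in\Delta_k$, one can find in polynomial time a projection $\Pi$ on the list and a distribution $\nu>0$ such that, for all $z$ and all sign vectors $f$,*
$$|\Pi z|_\nu\le K\|z\|_1,\qquad\sum_iw_i(\Pi^\top f)_i^2\le8 .$$

**Lemma 8.** *With probability $0.99$, one can find a projection $\Pi$, a distribution $\nu>0$ and an integer $K\lesssim L^2$ such that $|\Pi z|_\nu\le K\|z\|_1$ for all $z$, and for every sign vector $f$,*
$$\frac1m\sum_{b\in B'}\langle f,(I-\Pi)(p_b-p)\rangle^2\lesssim\tau.\tag{3}$$

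Hence the plain average over $B'$ estimates $(I-\Pi)p$ well enough. It remains to estimate $\Pi p$.

### 2.3 Weighting the Hidden Distributions

The next lemma builds a weight that depends on the distribution behind a batch. Its estimate may be negative, but its mean never is.

**Lemma 9.** *Let $u_1,\dots,u_k,o$ lie in a Euclidean unit ball, let $\delta(q)=\|\sum_iq_iu_i-o\|$, and let $d$ be an integer with $\sqrt n\le d\le n/2$. There is a polynomial-time statistic $\widehat W$ of two segments whose mean $W(q)$, under any $q$, satisfies:*

1. *$0\le W(q)\le\min\{1,\ 4/(d\,\delta(q))^2\}$;*
2. *$W(q)\ge0.99$ if $\delta(q)\le0.1/d$;*
3. *$(1+n\delta(q)^2)^2\,\mathbb E_q\widehat W^2\le e^{O(d^2/n)}$.*

Let $T=K^4$ and $\phi=10^{-5}/T$. We keep a *pool* $U$ of batches, initially $B'$. A *draw* removes each batch from the pool independently with probability $\phi$. If $Z_b$ is a vector-valued statistic of unused segments of batch $b$, and $\mathbb E\|Z_b\|^2\le v$ in a Euclidean norm, then
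$$\mathbb E\Big\|\frac1{\phi m}\sum_{b\text{ drawn}}Z_b-\frac1m\sum_{b\in U}\mathbb EZ_b\Big\|^2\le\frac v{\phi m},\tag{4}$$
where $U$ is the pool before the draw.

**Lemma 10.** *Let $A\in\mathcal E$, and suppose the pool has at least $0.56m$ good batches. From one draw, with probability at least $1-e^{O(L)}/(\phi m)$, one can construct a statistic $\widehat\Omega$ of two segments whose mean $\Omega$ has $\Omega(p)\ge0.99$ and, for all $q$,*
$$0\le\Omega(q)\le1,\qquad\Omega(q)\|q-p\|_A^2\lesssim\sigma^2,\qquad\big(1+n\|q-p\|_A^2\big)^2\,\mathbb E_q\widehat\Omega^2\le e^{O(L)}.$$

Such a weight controls one matrix $A$. Online gradient ascent finds an average of weights that controls them all. For a weight $\Omega$ and the current pool $U$, let
$$S_j=\frac1m\sum_{b\in U}\Omega(p_b)\big(\Pi(p_b-c)\big)^{\otimes j},\qquad j=0,1,2.$$
One draw gives estimates $\widehat S_j$ through (4), with $Z_b$ the product of $\widehat\Omega$ and $j$ independent factors $\Pi(\mu-c)$. Define $H_\Pi$ by $\|z\|_{H_\Pi}=|\Pi z|_\nu/K$. By Lemma 8, $H_\Pi\in\mathcal E$.

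**Algorithm 2 (Faulty-Batch Estimator).**

1. Compute $c$ by Lemma 4, $B'$ by Algorithm 1, and $\Pi,\nu,K$ by Lemma 8. Set $H_1=0$.
2. For $s=1,\dots,T$:
   - Apply Lemma 10 to $(H_s+H_\Pi)/2$ to get a weight $\Omega_s$.
   - With another draw, compute $\widehat G_s=\widehat S_0\widehat S_2-\widehat S_1\widehat S_1^\top$ for this weight.
   - Get $H_{s+1}\in\mathcal E$ from $H_s$ by a projected gradient ascent step on $\langle\cdot,\widehat G_s\rangle$, in the Euclidean norm $F_\nu$, with step size $1/(T\tau)$.
3. With a last draw, compute $\widehat S_0,\widehat S_1$ for the weight $\bar\Omega=\frac1T\sum_s\Omega_s$.
4. Let $\hat p$ be the empirical distribution of one fresh segment from every batch in $B'$. Return the distribution nearest in $L_1$ to
$$c+\widehat S_1/\widehat S_0+(I-\Pi)(\hat p-c).$$

**Outline of the Proof of Theorem 3.** Lemma 10 and (3) give $\langle H_s,\widehat G_s\rangle\lesssim\tau$ in every round. The regret bound then shows that, under $\bar\Omega$, the vectors $\Pi(p_b-p)$ have second moment $O(\tau)$ along every sign vector. Both parts of the estimate therefore have bias $O(\beta\sigma)$. Appendix D gives the full proof.

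## 3 Lower Bounds and the Limit of Identifiability

Both results rest on one duality.

**Lemma 11.** *Let $x,x'$ lie in a compact interval $I$, and let $0<\alpha<1$. Suppose $|P(x)-P(x')|\le\frac{2\alpha}{1-\alpha}\max_I|P|$ for all polynomials $P$ of degree at most $D$. Then there are probability measures $\lambda,\lambda'$ on $I$ such that $(1-\alpha)\delta_x+\alpha\lambda$ and $(1-\alpha)\delta_{x'}+\alpha\lambda'$ share their first $D$ moments.*

*Proof.* By the Hahn–Banach and Riesz theorems, $P\mapsto(1-\alpha)(P(x)-P(x'))$ is represented by a signed measure of norm at most $2\alpha$. Its total mass is zero, so it can be written as $\alpha(\lambda'-\lambda)$. ∎

Let $k'=2\lfloor k/2\rfloor$. For $v\in\{\pm1\}^{k'/2}$ and $|\theta|\le1$, let $q_{\theta,v}$ give symbols $2i-1$ and $2i$ the probabilities $(1\pm\theta v_i)/k'$. Then $\|q_{\theta,v}-q_{\theta',v}\|_1=|\theta-\theta'|$.

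For a random $\theta$, let $P_{\theta,v}=\mathbb E\,q_{\theta,v}^{\otimes n}$, and let $Q$ be uniform on $[k']^n$. Since $\sum q_{\theta,v}^{\otimes n}q_{\theta',v}^{\otimes n}/Q=(1+\theta\theta')^n$,
$$\sum\frac{(P_{\theta,v}-P_{\theta',v})^2}{Q}=\sum_{j=1}^n\binom nj\big(\mathbb E\theta^j-\mathbb E\theta'^j\big)^2.\tag{5}$$

### 3.1 The Lower Bound in Theorem 1

It suffices to treat the terms of $R$ separately. The bound $\Omega(\min\{1,\sqrt{k/(mn)}\})$ is classical and needs no faulty batches. For the others, each batch draws its own $\theta$ and is faulty with probability $\alpha=\beta/100$. By Markov's inequality, the resulting instance is legal with probability at least $0.99$.

*Third and fourth terms.* Fix $v$ and set
$$D=\min\{n,\lceil\log_2(e+\beta^2m)\rceil\},\qquad h=\sqrt{D/(6n)},\qquad\epsilon=\alpha h/D.$$
If $P$ has degree at most $D$ and $|P|\le1$ on $[-h,h]$, Bernstein's inequality gives $|P'(x)|\le D/\sqrt{h^2-x^2}$. Hence $|P(\epsilon)-P(0)|\le2\alpha$.

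Lemma 11 now yields random $\theta,\theta'\in[-h,h]$ with atoms of mass $1-\alpha$ at $0$ and $\epsilon$, respectively, and equal first $D$ moments. For $j>D$, their $j$th moments differ by at most $3\alpha h^j$, and $\binom njh^{2j}\le(eD/(6j))^j\le2^{-j}$.

Since $P_{\theta,v}\ge(1-\alpha)Q$, (5) gives $\chi^2(P_{\theta',v}\|P_{\theta,v})\le10\alpha^22^{-D}$, and this divergence vanishes if $D=n$. In both cases it is at most $10^{-3}/m$. By Pinsker's inequality, the two laws of the $m$ batches are within total variation $0.03$. On some legal instance, therefore, the error is at least $\epsilon/2\gtrsim\beta/\sqrt{nD}$ with probability above $1/4$.

*Second term.* If $\beta^2m<k$, this term is at most the first. If $\beta^2m\ge k$ and $k<30$, it is at most a constant times the third.

Otherwise put $h=(k/(\beta^2m))^{1/4}/\sqrt n$, so that $nh^2\le1$. Let $\theta=\alpha h$ with probability $1-\alpha$, and $\theta=-(1-\alpha)h$ with probability $\alpha$. Then $\mathbb E\theta=0$ and $|\mathbb E\theta^j|\le2\alpha h^j$. By (5), for every $v$,
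$$m\,\chi^2(P_{\theta,v}\|Q)\le4m\alpha^2n^2h^4=4\cdot10^{-4}k.$$
The Gilbert–Varshamov bound supplies $e^{k'/16}$ vectors $v$ that pairwise differ in at least a quarter of their coordinates. Their targets $q_{\alpha h,v}$ are at least $\alpha h/2$ apart. By Fano's inequality, the error is at least $\alpha h/4\gtrsim\sqrt{\beta/n}\,(k/m)^{1/4}$ with probability at least $1/2$. Discarding illegal instances costs at most $0.01$. ∎

### 3.2 Proof of Theorem 2

Let $P$ have degree at most $n$, with $|P|\le1$ on $[-1,1]$. The Bernstein–Szegő inequality states that $g(\psi)=P(\sin\psi)$ satisfies $g'^2+n^2g^2\le n^2$. Thus $\arcsin g$ is $n$-Lipschitz, and
$$|g(\vartheta/n)-g(-\vartheta/n)|\le2\sin\vartheta=\frac{2\beta}{1-\beta}.$$
By Lemma 11 and (5), the distributions $q_{\pm\sin(\vartheta/n),v}$ are confusable.

Conversely, let $p,p'$ be confusable. Choose a sign vector $f$ for which $x=\langle f,p\rangle$ and $x'=\langle f,p'\rangle$ differ by $\|p-p'\|_1$. For every $P$ as above, $P(\langle f,q\rangle)$ is linear in $q^{\otimes n}$. Hence $|P(x)-P(x')|\le2\sin\vartheta$.

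Let $a=1-\pi/(2n)$. As $t$ ranges over $[a-1,1-a]$, the midpoint of $\arccos(ax+t)$ and $\arccos(ax'+t)$ moves by at least $\pi/n$. Fix $t$ so that this midpoint is a zero of $\cos n\psi$. Let $\Delta\ge a|x-x'|$ be the gap between the two angles. With $T_n$ the Chebyshev polynomial, $P(s)=T_n(as+t)$ has
$$|P(x)-P(x')|=2|\sin(n\Delta/2)|.$$
If $\Delta\le\pi/n$, this forces $n\Delta/2\le\vartheta$, which is the claimed bound.

If $\Delta>\pi/n$, there are two points between $ax+t$ and $ax'+t$ at which $T_n$ equals $1$ and $-1$. The increasing affine map from the outer pair to the inner pair maps $[-1,1]$ into itself. Composing with it gives an admissible $P$ with $|P(x)-P(x')|=2$, a contradiction. ∎

## A Proofs of the Screening Lemmas

### A.1 Proof of Lemma 4

We use the following known fact. Suppose that among $N$ points in $\mathbb R^k$, with $N/k$ at least a large constant, 58% or more are i.i.d. with mean $\theta$ and covariance $\preceq s^2I$. Given $s$, a polynomial-time algorithm finds $\theta$ to Euclidean distance $O(s)$ with probability $0.999$.

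Indeed, with this probability some 99% of the i.i.d. points have second-moment matrix $\preceq O(s^2)I$ about $\theta$ [CSV17, Proposition B.1]. The filter of [ZJS20] finds, to within $O(s)$, the mean of any 57% of the points whose covariance is $\preceq O(s^2)I$.

Let $\rho$ be the average of the uniform distribution and the empirical distribution of one segment from each batch. Let $S=\{i:p_i\le8\rho_i\}$. If $i\notin S$, the count of $i$ in the good batches is below half its mean. By Chebyshev's inequality, this has probability at most $7/(mnp_i)$. Thus $\mathbb E\,p(S^c)\le7k/(mn)$, and $p(S^c)\lesssim k/(mn)$ with probability $0.999$. The conditional distribution $p^S=p(\cdot\mid S)$ then satisfies
$$p^S\le9\rho,\qquad\|p-p^S\|_1\lesssim\frac k{mn}\le\frac{\beta^2}{C_0L^2n}.$$

Group the batches into buckets of $j=\lfloor0.4/\beta\rfloor$ batches. For each bucket, form the empirical distribution of one fresh segment per batch, and divide its $i$th coordinate by $\sqrt{\rho_i}$.

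At most 41% of the buckets contain a faulty batch. Any other bucket sees a symbol outside $S$ with probability at most $jn\,p(S^c)\lesssim1/C_0$. So with probability $0.999$, at least 58% of the buckets do neither. Given which buckets these are, their vectors are i.i.d., with mean the rescaled $p^S$ and covariance $\preceq\frac9{jn}I$.

The fact yields $c$ with $|c-p^S|_\rho^2\lesssim\beta/n$. Projecting onto $\Delta_k$ in this norm preserves the bound. In particular, $\|p-c\|_1\lesssim1/\sqrt n$. For $A\in\mathcal K$,
$$\|c-p^S\|_A^2\le F_\rho(A)\,|c-p^S|_\rho^2\lesssim\gamma\tau,\qquad F_p(A)\le9\gamma/L+\|p-p^S\|_1 .$$
Since $\|p-p^S\|_A\le\|p-p^S\|_1$, choosing $\gamma$ small and then $C_0$ large proves the lemma. ∎

### A.2 Proof of Lemma 5

Put $\delta=\|q-c\|_A$, $\Sigma=\sum_iq_iu_iu_i^\top$ and $F=\|\Sigma\|_F$. By (2), T1 passes with probability at most $\exp(-(\sqrt n\delta-11)_+^2/2)$. This proves the second inequality.

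Each summand in T2 lies in $[0,1]$ and has mean $F^2$. Given that one of its arguments is $i$, its mean is $u_i^\top\Sigma u_i\le F$. So the sum has mean $L^2F^2$ and variance at most $L^2F^2+2L^3F^3$. Therefore
$$\Pr[\text{T2 passes}]\le\frac5{LF},$$
by Chebyshev's inequality if $LF\ge2$, and trivially otherwise.

The statistic in T3 has mean $\delta^2$ and variance at most $2\delta^2F/n+F^2/n^2$. If $\delta^2\ge2\sigma^2$, then with $t=F/(n\delta^2)$,
$$\Pr[\text{T3 passes}]\le\min\{1,8t+4t^2\}\le12t.$$
The tests are independent, so $\alpha\delta^2\le60\sigma^2$. This also holds when $\delta^2<2\sigma^2$.

For $q=p$, Lemma 4 gives $\delta^2\le10^{-3}\sigma^2$ and $F\le0.01/L$. By Markov's inequality, T1, T2 and T4 fail with probabilities at most $0.0101$, $0.0001$ and $0.0081$. By Chebyshev's inequality, T3 fails with probability at most $0.001$. ∎

### A.3 Proof of Lemma 6

The count of good batches follows from Lemma 5 and Azuma's inequality. Let $z_b=p_b-c$, let $a_b$ be the indicator of $b\in B'$, and let $\widetilde M=\frac1m\sum_ba_bx_by_b^\top$. We first bound $\widetilde M$ and then compare it with $M$.

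*The potential.* Let $\Phi(Y)=\max_{A\in\mathcal K}\{\langle A,Y\rangle+\ln\det A\}$, with maximizer $A\succ0$. Let $G$ be symmetric, with $\|A^{1/2}GA^{1/2}\|_F\le1/2$. Optimality gives $\langle Y+A^{-1},A'-A\rangle\le0$ for all $A'\in\mathcal K$. Hence
$$
\begin{aligned}
\langle A',Y+G\rangle+\ln\det A'&\le\langle A,Y\rangle+k-\langle A',A^{-1}-G\rangle+\ln\det A'\\
&\le\langle A,Y\rangle-\ln\det(A^{-1}-G).
\end{aligned}
$$
Since $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$,
$$\Phi(Y+G)\le\Phi(Y)+\langle A,G\rangle+\|A^{1/2}GA^{1/2}\|_F^2.$$
For each update in Algorithm 1, the last norm is at most $\eta\|x_b\|_{A_b}\|y_b\|_{A_b}$, which is at most $1/2$ by T4.

Condition on the batches before $b$. Write $A=A_b$ and $h=n\|z_b\|_A^2$, and let $\alpha$ be the probability of passing T1–T3. Let $\bar x$ be the mean of $x_b$ times the indicator that $x_b$ meets its bound in T4. By (2) and Markov's inequality,
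$$\|\bar x-z_b\|_A^2\le\frac{(\mathbb E\|x_b\|_A^2)^2}{100L/(\beta n)}\le(1+h)^2\tau,\qquad\Pr[\text{T4 fails}]\lesssim(1+h)^2\frac{\beta^2}{L^2}.\tag{6}$$
Also $\mathbb E[a_bx_by_b^\top]=\alpha\bar x\bar x^\top\succeq0$. So the expected increase of $\Phi$ is at most
$$\eta\alpha\|\bar x\|_A^2+\eta^2\alpha(1+h)^2/n^2.$$
By (6) and Lemmas 4 and 5, this is $O(\eta\tau)$ for a good batch and $O(\eta\sigma^2)$ for a faulty one. The final $Y$ therefore has $\mathbb E\Phi(Y)-\Phi(0)\lesssim\eta m\tau$.

Evaluating the objective at $(A+A_1)/2$ gives, for every $A\in\mathcal K$,
$$\Phi(Y)-\Phi(0)\ge\tfrac12\langle A,Y\rangle+\tfrac12\langle A_1,Y\rangle-k\ln2.$$
Here $\mathbb E\langle A_1,Y\rangle\ge0$ and $k\lesssim\eta m\tau$. Thus the nonnegative variable $\max_{\mathcal K}\langle A,\widetilde M\rangle$ has mean $O(\tau)$, and is $O(\tau)$ with probability $0.999$.

*The comparison.* Fix $f,g\in[-1,1]^k$ and $|\lambda|\le n/4$. Put $s_b=\langle f,z_b\rangle$, $t_b=\langle g,z_b\rangle$ and $\Delta_b=\langle f,x_b\rangle\langle g,y_b\rangle-s_bt_b$. The errors $\varepsilon=\langle f,x_b\rangle-s_b$ and $\varepsilon'=\langle g,y_b\rangle-t_b$ are independent and sub-Gaussian with variance proxy $1/n$. Averaging over $\varepsilon'$ and then applying Cauchy–Schwarz,
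$$\mathbb Ee^{\lambda\Delta_b}\le\mathbb Ee^{\lambda\varepsilon t_b+\lambda^2(s_b^2+\varepsilon^2)/n}\le\exp\Big(\frac{\lambda^2}n\Big(s_b^2+t_b^2+\frac2n\Big)\Big).\tag{7}$$

Let $\xi_b=\eta\Delta_b-\eta^2(s_b^2+t_b^2)/n$. Given the earlier batches, (6), (7) and Lemma 5 yield
$$\mathbb Ee^{a_b\xi_b}\le1-\alpha+\alpha\,\mathbb Ee^{\xi_b}+\alpha\Pr[\text{T4 fails}]\le e^{O(\beta^2/L^2)}.$$
By Markov's inequality and a union bound, with probability $0.999$ all $4^k$ pairs of sign vectors satisfy $\sum_ba_b\xi_b\lesssim m\beta^2/L^2+k$. Dividing by $\eta m$,
$$\|\widetilde M-M\|_\square\le\frac{2\eta}n\|M\|_\square+O(\tau).$$

Let $\Theta=\max_{\mathcal K}\langle A,M\rangle$. Since $(\gamma/L)ff^\top\in\mathcal K$ for sign vectors $f$, we have $\|M\|_\square\le L\Theta/\gamma$. Now (1) gives $\Theta\le O(\tau)+\beta\Theta/50$, so $\Theta\lesssim\tau$. ∎

## B Proofs of the Projection Lemmas

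### B.1 Proof of Lemma 7

Assume $r\ge1$, as the case $r=0$ is trivial. Polynomially many linear programs find a basis $v^1,\dots,v^r$ of $V$ with $\|v^j\|_1=1$ in which every $v\in V$ has coefficients at most $2\|v\|_1$ in absolute value. This is the approximate barycentric spanner of [AK08].

Let $\nu^0$ be the average of the uniform distribution and the $r$ distributions $(|v^j_i|)_i$. Then $|v_i|\le\frac K2\nu^0_i\|v\|_1$ for all $v\in V$.

Starting from $\nu=\nu^0$, we maintain a distribution with $\nu^0/2\le\nu\le K^2\nu^0$. For $v\in V$ with $|v|_\nu=1$, let $h=v/\nu$ coordinatewise. Then $|h_i|\le K$, and $\nu h^2$ is a distribution bounded by $K^2\nu^0$.

An eigenvalue computation decides whether some such $h$ has $\sum_iw_ih_i^2>8$. If so, round the coefficients of $v$ to multiples of $K^{-3}$. This changes each $h_i$ by at most $1/32$, so after renormalizing we still have $\sum_iw_ih_i^2\ge6$. With $\epsilon=K^{-4}$, update
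$$\nu\leftarrow(1-\epsilon)\nu+\tfrac\epsilon2\big(\nu^0+\nu h^2\big).$$

The bounds on $\nu$ persist, and each $\nu_i$ is multiplied by at least $1+\epsilon(h_i^2/2-1)$. Using $\ln(1+t)\ge t-t^2$, the sum $\sum_iw_i\ln\nu_i$ grows by at least $2\epsilon-\epsilon^2K^4=\epsilon$. The process therefore stops within $K^4\ln(2K^2)$ steps. Each step is determined by $r$ rounded coefficients in $[-3,3]$. So only $e^{\mathrm{poly}(r)}$ final distributions $\nu$ can arise as $w$ varies.

Let $\Pi$ be the orthogonal projection onto $V$ for the final norm $|\cdot|_\nu$. Then $|\Pi z|_\nu=\max_h\langle h,z\rangle\le K\|z\|_1$, the maximum being over $h$ as above. Also $\Pi^\top f=v/\nu$, where $v=\Pi(\nu f)$ has $|v|_\nu\le1$. The stopping rule gives the second inequality. ∎

### B.2 Proof of Lemma 8

Let $M_1,M_2$ be independent copies of the symmetric part of $\frac1m\sum_{b\in B'}(\mu_b-c)(\mu'_b-c)^\top$, formed from fresh segments. Lemma 6 gives $\|M\|_\square\lesssim L\tau\le1/n$. By (7), for $f,g\in[-1,1]^k$, $0\le t\le1$ and $j=1,2$,
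$$\Pr\big[|f^\top(M_j-M)g|>t/n\big]\le2e^{-\Omega(mt^2)}.\tag{8}$$
Taking $t=\beta/L$ and a union bound, both matrices satisfy $\|M_j-M\|_\square\le\tau$ with probability $0.999$.

Conic duality, with strict feasibility supplied by a small multiple of $I$, gives
$$\max_{A\in\mathcal K}\langle A,M_1\rangle=\min\Big\{\|w\|_1+\frac\gamma L|N|_\rho:\ w\ge0,\ M_1\preceq\operatorname{diag}(w)+N\Big\}.$$
The left side is $O(\tau)$ by Lemma 6 and (1). So an optimal pair has $\|w\|_1\lesssim\tau$ and $|N|_\rho\lesssim L\tau$. The matrix with entries $N_{ij}/\sqrt{\rho_i\rho_j}$ then has $O(L^2)$ eigenvalues above $\tau$. Hence $N\preceq\tau\operatorname{diag}(\rho)+N_1$, where $N_1\succeq0$ has a range $V$ of dimension $r\lesssim L^2$. This subspace does not depend on $M_2$.

By (1) and the same duality over $\mathcal E$, $M_2-M_1$ is bounded above by a computable nonnegative diagonal matrix of trace $O(\tau)$. Altogether we obtain $w'\ge0$ with
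$$M_2\preceq\operatorname{diag}(w')+N_1,\qquad\|w'\|_1\lesssim\tau.$$
Apply Lemma 7 to $V$ and $w'/\|w'\|_1$. For a sign vector $f$, the vector $h=(I-\Pi)^\top f$ is orthogonal to $V$. Therefore
$$h^\top M_2h\le\sum_iw'_ih_i^2\le18\|w'\|_1\lesssim\tau.$$

To pass from $M_2$ to $M$, fix for each projection that Lemma 7 can return one such vector $h$ that maximizes $h^\top Mh$. These $e^{\mathrm{poly}(L)}$ vectors do not depend on $M_2$, and each has $\|h\|_\infty\le K+1$. Apply (8) to $h/(K+1)$ with $t=\beta/(L(K+1)^2)$. As $\beta^2m\ge e^{C_0L}$, all of them satisfy $h^\top Mh\le h^\top M_2h+\tau$ with probability $0.999$.

This proves (3) with $c$ in place of $p$. At least $0.57m$ of its terms have $p_b=p$, so $\langle f,(I-\Pi)(p-c)\rangle^2\lesssim\tau$ as well, and (3) follows. ∎

## C Proofs of the Weighting Lemmas

### C.1 Proof of Lemma 9

Write $\delta=\delta(q)=2\sin\psi$. The Fejér kernel is a polynomial in $\delta^2$:
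$$P(\delta)=\Big(\frac{\sin d\psi}{d\sin\psi}\Big)^2=\sum_{j=0}^{d-1}a_j\delta^{2j},\qquad a_j=\frac{2(-1)^j}{(2j+2)!}\prod_{l=1}^j(d^2-l^2).$$
Thus $0\le P\le\min\{1,4/(d\delta)^2\}$ and $|a_j|\le d^{2j}/(2j)!$. Moreover, $P$ is a convex combination of the functions $\cos2l\psi$ with $|l|<d$. Each is at least $1-2l^2\sin^2\psi$, so $P\ge1-d^2\delta^2/2$.

For each $j\ge1$, split the first segment into $2j$ groups of at least $n/(4j)$ samples. Let $\bar u_1,\dots,\bar u_{2j}$ be their average vectors, and set
$$E_j=\prod_{l=1}^j\langle\bar u_{2l-1}-o,\ \bar u_{2l}-o\rangle,\qquad E_0=1.$$
Then $\mathbb EE_j=\delta^{2j}$. By (2),
$$(\mathbb EE_j^2)^{1/2}\le(\delta^2+4j/n)^j\le(2\delta^2)^j+(8j/n)^j.$$
So $\widehat P=\sum_ja_jE_j$ has mean $P(\delta)$. Minkowski's inequality and $(2j)!\ge j!\,j^j$ give
$$(\mathbb E\widehat P^2)^{1/2}\le e^{\sqrt2d\delta}+e^{8d^2/n}.$$

Let $\widehat W$ be $\widehat P$ times the indicator that the second segment's average vector is within $6/\sqrt n$ of $o$. Property 1 is immediate. By (2), the event has probability at least $1-e^{-8}$ when $\delta\le1/\sqrt n$, which gives property 2. Its probability is always at most $\exp(-(\sqrt n\delta-7)_+^2/2)$. Multiplying the bounds and maximizing over $\delta$ gives property 3. ∎

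### C.2 Proof of Lemma 10

We replace $A$ by an average over sign vectors, and then locate $p$ along each of them.

Raise the diagonal entries of $A$ to $1$, and let $f$ be the sign of a centered Gaussian vector with this covariance. By the arcsine identity and Schur's product theorem, $\mathbb Eff^\top\succeq\frac2\pi A$. Draw $N=k^2m/\sigma^4$ independent copies $f^1,\dots,f^N$. By Chebyshev's inequality, except with probability $1/m$, the matrix $A^*=\frac1N\sum_lf^l(f^l)^\top$ is entrywise within $\sigma^2$ of its mean. Then for all $q$,
$$\|q-p\|_A^2\lesssim\|q-p\|_{A^*}^2+\sigma^2.\tag{9}$$

Let $d=\lceil1/\sigma\rceil$ and $d_1=200d$. Both lie in $[\sqrt n,n/2]$ because $n\ge C_0L$.

For each $l$, Lemma 4 places $\langle f^l,p\rangle$ in a known subinterval of $[-1,1]$ of length $O(1/\sqrt n)$. Cover it by a grid of $O(\sqrt L)$ points with spacing at most $0.1/d_1$. For each grid point $o$, take $W$ from Lemma 9 with $u_i=f^l_i$ and parameter $d_1$. Define the score of $o$ as $\frac1m\sum_{b\in U}W(p_b)$.

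Let $gm\ge0.56m$ be the number of good batches in the pool. The grid point nearest $\langle f^l,p\rangle$ scores at least $0.99g$. Any point at distance $10/d_1$ or more scores at most $0.04g+0.4$. The gap exceeds $0.13$.

Estimate all scores from one draw, and let $o_l$ be the point with the highest estimate. By (4), for each $l$ we have $|o_l-\langle f^l,p\rangle|\le10/d_1$ except with probability $e^{O(L)}/(\phi m)$. The error is always $O(1/\sqrt n)$. Applying Markov's inequality to the fraction of failing indices, except with probability $e^{O(L)}/(\phi m)$,
$$\frac1N\sum_l\big(o_l-\langle f^l,p\rangle\big)^2\le\frac{0.01}{d^2}.$$

Finally, let $\widehat\Omega$ be the statistic of Lemma 9 for $u_i=(f_i^l)_l/\sqrt N$, $o=(o_l)_l/\sqrt N$ and parameter $d$. Then $\delta(p)\le0.1/d$, and (9) gives $\|q-p\|_A^2\lesssim\delta(q)^2+\sigma^2$. All the claims now follow from Lemma 9. ∎

## D Proof of Theorem 3

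By Markov's inequality, with probability $0.99$ the draws remove at most $0.01m$ batches in total. The pool then always holds at least $0.56m$ good batches. Since $T$ and $1/\phi$ are polynomial in $L$ and $m\ge e^{C_0L}$, all calls to Lemma 10 succeed except with probability $0.01$.

*Estimation errors.* Let $A=(H_s+H_\Pi)/2$. For a segment drawn from $q$, (2) and Lemma 4 give
$$\mathbb E|\Pi(\mu-c)|_\nu^2\lesssim K^2\big(1+n\|q-p\|_A^2\big)/n.$$
By Lemma 10, the statistic used for $S_j$ has second moment at most $e^{O(L)}n^{-j}$ in the norm $|\cdot|_\nu$, read as absolute value when $j=0$. By convexity, the same holds for the weight $\bar\Omega$. Hence $|S_j|_\nu\le e^{O(L)}n^{-j/2}$. By (4) and $m\ge e^{C_0L}/\beta^2$, with probability $0.99$ every estimate satisfies
$$|\widehat S_j-S_j|_\nu\le\beta e^{-C_0L/4}n^{-j/2}.\tag{10}$$
In particular, $|\widehat G_s-G_s|_\nu\le\tau$, where $G_s=S_0S_2-S_1S_1^\top$ in round $s$.

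*The rounds.* Let $U_s$ be the pool that defines $G_s$, let $\zeta_b=\Pi(p_b-p)$, and put
$$N_s=\frac1m\sum_{b\in U_s}\Omega_s(p_b)\zeta_b\zeta_b^\top.$$
Expanding the product shows that
$$G_s=\frac1{2m^2}\sum_{b,b'\in U_s}\Omega_s(p_b)\Omega_s(p_{b'})(\zeta_b-\zeta_{b'})(\zeta_b-\zeta_{b'})^\top .$$
Thus $G_s\preceq S_0N_s\preceq N_s$. Keeping only good $b'$, for which $\zeta_{b'}=0$, gives $G_s\succeq N_s/4$.

Only faulty batches contribute to $N_s$, so Lemma 10 gives $|N_s|_\nu\lesssim K^2\tau$. Lemma 10, together with (3) and (1), also gives
$$\langle H_s,N_s\rangle\le\frac2m\sum_{b\in B_F}\Omega_s(p_b)\|p_b-p\|_{H_s}^2+\frac2m\sum_{b\in B'}\|(I-\Pi)(p_b-p)\|_{H_s}^2\lesssim\tau.$$

Online gradient ascent with step $\lambda$, on a set of diameter $D$ and with gradients of norm at most $\Gamma$, has average regret at most $D^2/(2\lambda T)+\lambda\Gamma^2/2$ [Zin03]. Here $D\le2$, $\Gamma\lesssim K^2\tau$, $\lambda=1/(T\tau)$ and $T=K^4$, so the average regret is $O(\tau)$. Comparing with $ff^\top\in\mathcal E$, every sign vector $f$ satisfies
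$$\frac1m\sum_{b\in U}\bar\Omega(p_b)\langle f,\zeta_b\rangle^2\le\frac1T\sum_sf^\top N_sf\le\frac4T\sum_sf^\top G_sf\lesssim\tau,\tag{11}$$
where $U\subseteq\bigcap_sU_s$ is the pool before the last draw.

*The final estimate.* For the weight $\bar\Omega$, we have $S_0\ge0.55$ and
$$\frac{S_1}{S_0}-\Pi(p-c)=\frac1{mS_0}\sum_{b\in U\cap B_F}\bar\Omega(p_b)\zeta_b .$$
By (11) and Cauchy–Schwarz, this has $L_1$ norm $O(\sqrt{\beta\tau})=O(\beta\sigma)$. By (10), replacing $S_1/S_0$ with $\widehat S_1/\widehat S_0$ adds $O(\beta\sigma)$.

Let $\bar p$ be the average of $p_b$ over $B'$. By (3) and Cauchy–Schwarz, $\|(I-\Pi)(\bar p-p)\|_1\lesssim\beta\sigma$. The sampling error satisfies
$$\mathbb E\|(I-\Pi)(\hat p-\bar p)\|_1\le\mathbb E\|\hat p-\bar p\|_1+\mathbb E|\Pi(\hat p-\bar p)|_\nu\lesssim\frac{\sqrt k+K}{\sqrt{mn}}\lesssim\beta\sigma,$$
so it is $O(\beta\sigma)$ with probability $0.99$.

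The vector in step 4 is therefore within $O(\beta\sigma)$ of $p$, and moving it to the nearest distribution at most doubles the error. The failure probabilities sum to less than $0.1$. No batch uses more than 20 segments, and every step takes polynomial time. ∎

## E Proof of the Upper Bound in Theorem 1

Here $n$ is again the batch size. If $n<C_0$, the empirical distribution of all samples has error $O(\beta+\sqrt{k/(mn)})$ with probability $0.9$, which suffices. So let $n\ge C_0$, and put $C_1=C_0(1+e^{C_0})$.

Suppose $\beta^2m\ge C_1k$. Then $L=1$ is admissible in Theorem 3, and the largest admissible $L$ satisfies
$$L\gtrsim\min\Big\{\sqrt{\beta^2m/k},\ \ln(e+\beta^2m),\ n\Big\}.$$
The error $\beta/\sqrt{nL}$ is thus of the order of the last three terms of $R$.

Suppose instead $\beta^2m<C_1k$. We may assume that $mn/k$ exceeds a large constant, since otherwise $R=\Omega(1)$. Cut each batch into $j=\lceil7C_1k/m\rceil$ batches of size $\lfloor n/j\rfloor\ge C_0$. This gives another instance with faulty fraction at most $\beta$. Apply Theorem 3 to it with $L=1$ and the fraction
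$$\beta'=\max\Big\{\beta,\sqrt{C_1k/(jm)}\Big\}\le0.4.$$
The error is $O(\beta'\sqrt{j/n})$. If $j=1$, then $\beta'=\sqrt{C_1k/m}$, and if $j>1$, then $j\lesssim k/m$. In both cases the error is $O(\sqrt{k/(mn)})$. ∎
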